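\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\d}{{\rm d}}
\newcommand{\e}{{\rm e}}
\newcommand{\FD}[2]{\frac{\d #1}{\d #2}}
\newcommand{\RSet}{\mathbb{R}}
\newcommand{\CSet}{\mathbb{C}}
\newcommand{\HSet}{\mathbb{H}}
\newcommand{\vs}{v_{\text{syn}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The exact heterogeneity threshold for rhythms in\\ inhibitory networks of next generation neural masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Next generation neural mass models are the mean field equations of $\theta$-neuron populations whose background drives have a Lorentzian distribution, with centre $\eta_0$ and half-width $\Delta>0$. We determine exactly which such populations can generate rhythms through inhibition. We consider finite, purely inhibitory networks with one reversal potential $\vs\le 0$ for each receiving population and an asymptotically constant inhibitory drive. If in every population either $\eta_0\le 0$ or
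\[
\Delta^2\ \ge\ \frac{\eta_0^2}{3}+\frac{8\eta_0^3}{27\vs^2},
\]
then all solutions of the mean field equations converge to a unique steady state. This holds for every connectivity, every coupling strength and all non-negative synaptic filters with finite mean delay. If the condition fails for some type of population, then networks of that type alone, with $\alpha$-function synapses and no delays, can approximate any smooth vector field on a ball, up to a rescaling of time. In particular they support stable rhythms, multistability and chaos. For current based synapses the condition says that at most five sixths of the neurons fire when uncoupled. The convergence proof rests on a sharp bound for the response of a population to periodic inhibition of arbitrary amplitude and waveform.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural mass models replace a large population of neurons by a few differential equations. In the classical models of Wilson and Cowan \cite{WC} and Jansen and Rit \cite{JR} the firing rate is a postulated function of the input. For $\theta$-neurons, or equivalently quadratic integrate-and-fire neurons, with Lorentzian heterogeneity, the population equations can instead be derived. This was done by Luke \textit{et al}.\ \cite{LBS}, using the ansatz of Ott and Antonsen \cite{OA}, and by Montbri\'o \textit{et al}.\ \cite{MPR}. Coombes and Byrne \cite{CB} added synaptic conductances with reversal potentials and realistic kinetics, and called the result a \textit{next generation} neural mass model. Because it tracks synchrony as well as rate, a single inhibitory population with an $\alpha$-function synapse can oscillate. They traced the Hopf bifurcation numerically in the plane of the mean drive $\eta_0$ and the heterogeneity $\Delta$, for several reversal potentials $\vs$, and remarked without proof that oscillations need $\eta_0>0$. They also asked for a theory of the response to periodic input, as a route to the dynamics of networks.

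Behind these diagrams lies the question of how much heterogeneity a rhythm generated by inhibition can survive. Simulations of interneuron networks show that such rhythms are fragile \cite{WB,White}, and that shunting synapses make them less so \cite{Vida}. The closest analytical result is due to Devalle \textit{et al}.\ \cite{DRM}. For one population with a current based exponential synapse, they showed that the Hopf bifurcation disappears when $\Delta/\eta_0$ exceeds $\frac15\sqrt{5-2\sqrt5}\approx 0.145$. Delays change the picture and can produce chaos \cite{PM,DMP,RP}, although the inhibitory region of oscillation again shrinks and vanishes as $\Delta$ grows \cite{DMP}. In a related spiking model longer delays were found to offset heterogeneity \cite{Luccioli}. These studies use linearisation or computation for a chosen circuit and a chosen family of synapses. They leave open whether a large amplitude rhythm could coexist with a stable steady state, and whether a different circuit could tolerate more heterogeneity.

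Here we answer the question for all finite inhibitory circuits of these neural masses in which each population has a single reversal potential. Define
\begin{equation}
\Delta_c(\eta_0,\vs)=
\begin{cases}
0, & \eta_0\le 0,\\[1mm]
\sqrt{\dfrac{\eta_0^2}{3}+\dfrac{8\eta_0^3}{27\vs^2}}, & \eta_0>0 .
\end{cases}
\label{Dc}
\end{equation}
For $\eta_0>0$ this is read as $+\infty$ when $\vs=0$, and as $\eta_0/\sqrt3$ for current based synapses. If $\Delta\ge\Delta_c$ in each population, then every such network with asymptotically constant drive and finite mean delays has a globally attracting steady state (Theorem~\ref{thm:conv}). If $\Delta<\Delta_c$, then suitable networks of that one type of population approximate any prescribed smooth dynamics (Theorem~\ref{thm:rich}).

The threshold has a simple meaning. It is the point at which the steady rate, plotted against the inhibitory input on logarithmic axes, acquires a slope steeper than $-1$. If the rate were a function of the input, convergence would follow from a contraction argument. A next generation mass, however, resonates and overshoots, so the range of its rate is not confined by the steady response to the range of its input. Our main step is to show that, in a suitable average sense, no waveform or amplitude of inhibition can obtain more gain from a population than the steepest slope of its steady response (Theorem~\ref{thm:gain}). We use the Floquet exponent as an analytic function of $\eta_0+i\Delta$, following Johnson and Moser \cite{JM} and Kotani \cite{Kotani}, and combine this with a comparison principle for nonlinear low-pass filters.

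In \S\ref{sec:model} we describe the networks and compute their steady response. In \S\ref{sec:response} we prove the bound on the response to periodic input. In \S\ref{sec:network} we treat networks on each side of the threshold. Finally, \S\ref{sec:discussion} considers the interpretation and the limits of the results.

\section{Inhibitory neural mass networks}
\label{sec:model}

The model of \cite{CB} describes a population through its Kuramoto order parameter $Z$, with $|Z|<1$. In terms of $w=i(1-Z)/(1+Z)$, which lies in the upper half-plane $\HSet$, it takes the Riccati form
\begin{equation}
\dot w=w^2+z-g(t)\,(E+\epsilon w),\qquad z=\eta_0+i\Delta,\quad \Delta>0 .
\label{riccati}
\end{equation}
We write $w=V+if$, where $V$ is the mean voltage and $f/\pi$ is the firing rate \cite{MPR}. The input $g$ is non-negative. For a \textit{conductance based} inhibitory synapse, $\epsilon=1$ and $E=-\vs\ge0$, and we call the case $E=0$ a pure shunt. For a \textit{current based} synapse, as in \cite{MPR,DRM}, $\epsilon=0$ and $E=1$. We label this case by $\vs=-\infty$. The triple $(\eta_0,\Delta,\vs)$ is the \textit{type} of the population. In real form,
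\begin{equation}
\dot f=\Delta+(2V-\epsilon g)f,\qquad \dot V=V^2-f^2+\eta_0-g(E+\epsilon V).
\label{real}
\end{equation}

An \textit{inhibitory network} consists of populations $a=1,\dots,n$, each obeying (\ref{riccati}) with its own type, and coupled through
\begin{equation}
g_a(t)=h_a(t)+\sum_{b=1}^n\kappa_{ab}\int_{[0,t]}f_b(t-s)\,\mu_{ab}(\d s).
\label{network}
\end{equation}
The strengths $\kappa_{ab}\ge0$ are arbitrary. Each $\mu_{ab}$ is a probability measure on $[0,\infty)$ with finite mean. This covers instantaneous, exponential and $\alpha$-function synapses, with or without fixed or distributed delays. The drive $h_a\ge0$ is bounded and measurable, and contains both the external inhibition and the effect of spikes before $t=0$. For example, the synapse
\[
\Big(1+\frac1\alpha\FD{}{t}\Big)^2g=\kappa f
\]
used in \cite{CB} has $\mu(\d s)=\alpha^2s\e^{-\alpha s}\d s$. Initial data with $g(0)\ge0$ and $\dot g(0)+\alpha g(0)\ge0$ contribute a non-negative decaying term to $h$. Solutions of (\ref{riccati}) are always understood to be locally absolutely continuous.

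\subsection{Steady response}

Put
\begin{equation}
x(g)=Eg+\frac{\epsilon g^2}{4},\qquad \gamma_z(g)=\sqrt{x(g)-z},\qquad W_z(g)=\frac{\epsilon g}{2}-\gamma_z(g),
\label{static}
\end{equation}
with the principal square root. For constant $g$ the only equilibrium of (\ref{riccati}) in $\HSet$ is $W_z(g)$. It is linearly stable, with eigenvalue $-2\gamma_z(g)$. The steady response $F(g)=\Im W_z(g)$ satisfies
\begin{equation}
\gamma_z(g)=\frac{\Delta}{2F(g)}-iF(g),\qquad 2F(g)^2=|x(g)-z|-x(g)+\eta_0 .
\label{F}
\end{equation}
Thus $F$ is positive and decreasing. Its logarithmic slope, and the largest value of that slope, are
\begin{equation}
G(g)=-\frac{gF'(g)}{F(g)}=\frac{g\,x'(g)}{2|x(g)-z|},\qquad \Lambda=\sup_{g>0}G(g)<\infty .
\label{G}
\end{equation}

\begin{lemma}
\label{lem:static}
$\Lambda\le1$ if and only if $\Delta\ge\Delta_c(\eta_0,\vs)$.
\end{lemma}

\begin{proof}
The inequality $G(g)\le1$ says that $(gx'/2)^2-(x-\eta_0)^2\le\Delta^2$. For $\epsilon=0$ the left side is $g^2/4-(g-\eta_0)^2$. This is negative if $\eta_0\le0$, and otherwise has maximum $\eta_0^2/3$.

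For $\epsilon=1$ put $m=g/2$. The left side is then $(\eta_0-Em)(2m^2+3Em-\eta_0)$. It is non-positive if $\eta_0\le0$, and unbounded above if $\eta_0>0$ and $E=0$. In the remaining case its derivative is $2(m+E)(2\eta_0-3Em)$. The maximum is at $m=2\eta_0/(3E)$ and equals $\eta_0^2/3+8\eta_0^3/(27E^2)$.
\end{proof}

\subsection{Bounds on solutions}

\begin{lemma}
\label{lem:bounds}
Let $z\in\HSet$, and let $g\ge0$ be measurable and locally bounded.
\begin{enumerate}
\item[(i)] A solution of (\ref{riccati}) that starts in $\HSet$ exists and stays in $\HSet$ for all later times. For each $B$ there is a closed disc $K\subset\HSet$ such that $w(t)\in K$ whenever $w(t-1)\in\HSet$ and $g\le B$ on $[t-1,t]$.
\item[(ii)] For each compact $K\subset\HSet$ there are $C,\nu>0$ such that any two solutions with the same input and with values in $K$ satisfy $|w_1-w_2|(t)\le C\e^{-\nu(t-s)}|w_1-w_2|(s)$ for $t\ge s$.
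\item[(iii)] For $t\ge0$ the rate $f(t)$ is bounded by a constant depending only on $z$ and $w(0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $w=\chi/\psi$, where $\dot\psi=-\chi$ and $\dot\chi=(z-Eg)\psi-\epsilon g\chi$. The quantity $q=\Im(\chi\bar\psi)=f|\psi|^2$ obeys $\dot q=\Delta|\psi|^2-\epsilon gq$. It therefore stays positive, which gives the first claim. Normalise $|\psi|^2+|\chi|^2=1$ at time $t-1$. Then $\psi$, $\dot\psi$ and $\ddot\psi$ are bounded on $[t-1,t]$, uniformly over inputs $g\le B$. By the Arzel\`a--Ascoli theorem $\int_{t-1}^t|\psi|^2$ has a positive lower bound, and hence so does $q(t)$. Thus $(1+|w|^2)/f=(|\psi|^2+|\chi|^2)/q$ is bounded at time $t$, and this confines $w(t)$ to a closed disc in $\HSet$.

(ii) By (\ref{riccati}) and (\ref{real}), the quantity $\delta=|w_1-w_2|^2/(f_1f_2)$ obeys $\dot\delta=-\Delta(1/f_1+1/f_2)\delta$.

(iii) Choose $c>0$ with $c\Delta>\eta_0$ and $V(0)<cf(0)$. The function $y=V-cf$ satisfies
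\[
\dot y=(y-\epsilon g)y-(1+c^2)f^2+\eta_0-c\Delta-Eg\le(y-\epsilon g)y,
\]
so $V<cf$ for all $t\ge0$. Let $U=f+\max(V,0)^2/f$. Where $V\le0$ we have $\dot U\le\Delta$. Where $V>0$,
\[
\dot U=2(\eta_0-Eg)\frac Vf+\Delta\Big(1-\frac{V^2}{f^2}\Big)-\epsilon gU\le\frac{|z|^2}{\Delta}.
\]
Moreover,
\[
\FD{}{t}\arg w=f+\Im\frac zw+\frac{Egf}{|w|^2}\ge f-\frac{|z|}{f}.
\]
Let $f_0>0$ solve $f_0-|z|/f_0=\pi$. Since $\arg w\in(0,\pi)$, each interval of unit length contains a time at which $f\le f_0$, and at that time $U\le(1+c^2)f_0$. Hence $f\le U\le\max\{U(0),(1+c^2)f_0\}+|z|^2/\Delta$ at all times.
\end{proof}

If $g$ is bounded and periodic, a suitable iterate of the period map sends the disc $K$ into itself, and so has a fixed point. By (i) and (ii) this fixed point is unique. It follows that (\ref{riccati}) has exactly one solution in $\HSet$ with the period of $g$, and that it attracts all other solutions in $\HSet$. We call it the \textit{periodic response}.

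\section{Response to periodic input}
\label{sec:response}

Let $\av{\cdot}$ denote the average over a period, and introduce the convex function
\[
\Phi(u)=u+\frac1u-2,\qquad u>0 .
\]
We measure the depth of modulation of a positive periodic signal $u$ by
\begin{equation}
D[u]=\frac12\min_{c>0}\av{\Phi(u/c)}=\sqrt{\av{u}\av{1/u}}-1 .
\label{depth}
\end{equation}
This vanishes only for a constant signal. For a weak modulation it is, to leading order, half the squared coefficient of variation.

Throughout this section $g$ is measurable and $T$-periodic, with values in an interval $I=[g_-,g_+]\subset(0,\infty)$. We let $\hat g$ be the periodic solution in $I$ of the low-pass filter
\begin{equation}
\FD{\hat g}{t}=2\sqrt{x(\hat g)}\,(g-\hat g).
\label{ghat}
\end{equation}
Its existence and uniqueness are part of Lemma~\ref{lem:filter}.

\begin{theorem}
\label{thm:gain}
Consider a population of any type, with $\eta_0\in\RSet$, $\Delta>0$ and $-\infty\le\vs\le0$. For every such input $g$ and every constant $g^*>0$, the periodic response satisfies
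\begin{equation}
\av{\Phi\Big(\frac{f}{F(g^*)}\Big)}\ \le\ \Lambda^2\av{\Phi\Big(\frac{\hat g}{g^*}\Big)}\ \le\ \Lambda^2\av{\Phi\Big(\frac{g}{g^*}\Big)} .
\label{gain}
\end{equation}
In particular $D[f]\le\Lambda^2D[g]$, and the constant $\Lambda^2$ cannot be reduced. Hence some periodic inhibitory input has its depth of modulation amplified if and only if $\Delta<\Delta_c$.
\end{theorem}

For the proof we enlarge $I$ so that it contains $g^*$. We write $z_0=\eta_0+i\Delta$ for the true parameter, and let $z$ in (\ref{riccati}) vary, including over real values.

\subsection{An ordered family of filters}

For real $z<x(g_-)$ the function $\gamma_z$ is positive on $I$, and it increases as $z$ decreases. The next lemma identifies the population with a low-pass filter of rate $2\gamma_z$, and shows that a faster filter has a more variable output.

\begin{lemma}
\label{lem:filter}
For real $z<x(g_-)$ the equation
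\begin{equation}
\dot u=2\gamma_z(u)(g-u)
\label{filter}
\end{equation}
has a unique periodic solution $u_z$ with values in $I$. In particular $u_0=\hat g$. This solution depends continuously on $z$, it has $\av{u_z}=\av g$, and $W_z(u_z)$ solves (\ref{riccati}). If $\Psi\in C^2(I)$ is convex, then
\begin{align}
\av{\Psi(g)}-\av{\Psi(u_z)}&\ge\tfrac12\big(\min\nolimits_I\Psi''\big)\av{(g-u_z)^2},
\label{deficit}\\
\av{\Psi(u_{z'})}&\ge\av{\Psi(u_z)}\qquad\text{for } z'<z.
\label{order}
\end{align}
\end{lemma}

\begin{proof}
Let $A_z$ be a primitive of $1/(2\gamma_z)$ on $I$, so that (\ref{filter}) reads $\d A_z(u)/\d t=g-u$. The interval $I$ is forward invariant. For two solutions in $I$ the difference $A_z(u_1)-A_z(u_2)$ has derivative $u_2-u_1$, and so decays exponentially at a rate independent of $g$. This gives existence, uniqueness and continuity in $z$. Averaging the equation gives $\av{u_z}=\av g$.

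By (\ref{static}) we have $2\gamma_zW_z'=-(E+\epsilon W_z)$ and $W_z(u)^2+z=u(E+\epsilon W_z(u))$. Together these show that $W_z(u_z)$ solves (\ref{riccati}).

The function $\Psi'(u_z)(g-u_z)=\Psi'(u_z)A_z'(u_z)\dot u_z$ is the derivative of a periodic function, so its mean is zero. Taylor's formula then gives (\ref{deficit}).

For (\ref{order}), write $u=u_z$ and $v=u_{z'}$. The function $B=A_z-A_{z'}$ is strictly increasing on $I$. We can therefore choose a continuous non-decreasing function $\chi$ on $\RSet$ with $\chi\circ B=\Psi'$ on $I$. Put $p=A_z(u)-A_{z'}(v)$. Then $\dot p=v-u$, and $B(u)-p=A_{z'}(v)-A_{z'}(u)$ has the sign of $v-u$. Hence
\[
\Psi(v)-\Psi(u)\ge\chi(B(u))\,(v-u)\ge\chi(p)\,\dot p ,
\]
and the last expression has mean zero.
\end{proof}

\subsection{Spectral representation}

Let $w_z$ be the periodic response when $z\in\HSet$, and let $w_z=W_z(u_z)$ when $z<x(g_-)$ is real. Define the Floquet exponent
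\[
\Gamma(z)=\av{\epsilon g/2-w_z},
\]
so that $w_z$ has multiplier $\e^{-2T\Gamma(z)}$. For $z\in\HSet$ put $f_z=\Im w_z$. Dividing the first equation of (\ref{real}) by $f_z$ and averaging gives
\begin{equation}
\Gamma(z)=\frac{\Im z}{2}\av{\frac1{f_z}}-i\av{f_z},
\label{kotani}
\end{equation}
which is a form of Kotani's identity \cite{Kotani}. For real $z$, Lemma~\ref{lem:filter} gives
\begin{equation}
\Gamma(z)=\av{\gamma_z(u_z)} .
\label{Greal}
\end{equation}
In both cases $\Re\Gamma>0$, so $w_z(0)$ is an attracting fixed point of the period map. That map is a M\"obius transformation depending holomorphically on $z$, and it has at most one attracting fixed point. By the implicit function theorem and reflection, $\Gamma$ is therefore holomorphic on $\CSet\setminus[x(g_-),\infty)$.

We now multiply $\Gamma$ by the exponent belonging to the constant input $g^*$. A square root weight of this kind is familiar from trace formulae for Schr\"odinger operators \cite{DK}. Put
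\[
H(z)=-\gamma_z(g^*)\,\Gamma(z).
\]
By (\ref{F}) and (\ref{kotani}), for $z\in\HSet$,
\begin{equation}
\frac{\Im H(z)}{\Im z}=1+\frac12\av{\Phi\Big(\frac{f_z}{\Im W_z(g^*)}\Big)}>0 .
\label{ImH}
\end{equation}
Thus $H$ maps $\HSet$ into itself. It is real and analytic on $(-\infty,x(g_-))$, and by (\ref{Greal}) we have $H(z)/z\to1$ as $z\to-\infty$. The Herglotz representation theorem gives a positive measure $\sigma$ on $[x(g_-),\infty)$, with $\int\lambda^{-2}\d\sigma<\infty$, such that
\begin{equation}
J(z,z'):=\frac{H(z)-H(z')}{z-z'}-1=\int\frac{\d\sigma(\lambda)}{(\lambda-z)(\lambda-z')} .
\label{J}
\end{equation}
On the diagonal the quotient is read as $H'(z)$.

Define $R$ on $(0,\infty)$ by $R(x(s))=s\,x'(s)/2$. Explicitly,
\begin{equation}
R(\lambda)=\frac\lambda2\quad(\epsilon=0),\qquad\qquad R(\lambda)=k(k-E),\quad k=\sqrt{E^2+\lambda}\quad(\epsilon=1).
\label{R}
\end{equation}
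Definition (\ref{G}) says that $R(\lambda)\le\Lambda|\lambda-z_0|$ for all $\lambda>0$. From (\ref{ImH}) and (\ref{J}) we obtain
\begin{equation}
\av{\Phi\Big(\frac f{F(g^*)}\Big)}=2\int\frac{\d\sigma}{|\lambda-z_0|^2}\le2\Lambda^2\int\frac{\d\sigma}{R^2}.
\label{reduce}
\end{equation}
The last integral no longer involves $\eta_0$ or $\Delta$. We shall estimate it using only real values of $z$.

\subsection{Proof of Theorem \ref{thm:gain}}

The second inequality in (\ref{gain}) follows from (\ref{deficit}). By (\ref{reduce}), the first will follow from
\begin{equation}
2\int R^{-2}\,\d\sigma\le\av{\Phi(\hat g/g^*)} .
\label{target}
\end{equation}

\paragraph{Comparison with constant inputs.}
For a constant input $s\in I$ the construction above gives $H_s(z)=-\gamma_z(g^*)\gamma_z(s)$, with corresponding $J_s$ and $\sigma_s$. Differentiating at $z=0$,
\begin{equation}
2J_s(0,0)=\Phi\Big(\sqrt{x(s)/x(g^*)}\Big).
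\label{Js}
\end{equation}
Let $\hat H=\langle H_{\hat g(t)}\rangle$ and $\hat J=\langle J_{\hat g(t)}\rangle$. For real $z\le0$ we have
\[
H(z)-\hat H(z)=\gamma_z(g^*)\big[\av{\gamma_z(u_0)}-\av{\gamma_z(u_z)}\big],\qquad
\gamma_z''=-\frac{E^2+\epsilon z}{4\gamma_z^3},
\]
where the primes denote derivatives with respect to the input. Apply (\ref{order}) to whichever of $\pm\gamma_z$ is convex. This gives
\begin{equation}
(E^2+\epsilon z)\big(H(z)-\hat H(z)\big)\ge0\qquad(z\le0),
\label{sign}
\end{equation}
and shows that $H=\hat H$ both at $z=0$ and where $E^2+\epsilon z=0$.

If $E>0$, then $H-\hat H$ is non-negative just to the left of its zero at the origin, so
\begin{equation}
J(0,0)\le\hat J(0,0).
\label{J00}
\end{equation}
If $E=0$, then $W_z(u)=z/(u/2+\gamma_z(u))$. The continuity of $u_z$ gives $\Gamma'(0)=-\av{1/\hat g}$, which is also the derivative of $\av{\gamma_z(\hat g)}$ at $z=0$. So (\ref{J00}) holds in this case too, with equality.

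\paragraph{Current based synapses and pure shunts.}
If $\epsilon=0$, then (\ref{R}), (\ref{Js}) and (\ref{J00}) give
\[
2\int R^{-2}\d\sigma=8J(0,0)\le4\av{\Phi\big(\sqrt{\hat g/g^*}\big)}\le\av{\Phi(\hat g/g^*)},
\]
since $\Phi(u^2)=\Phi(u)(\Phi(u)+4)$. If $\epsilon=1$ and $E=0$, the same three formulae give $2\int R^{-2}\d\sigma=2J(0,0)\le\av{\Phi(\hat g/g^*)}$.

\paragraph{General reversal potential.}
Let $\epsilon=1$ and $E>0$. We use the elementary identities
\[
\frac1{k^2(k-E)^2}+\frac1{k^2(k+E)^2}=\frac4{\lambda^2}-\frac2{\lambda k^2},\qquad
\frac1{(k+E)^2}=\frac{4E}\pi\int_0^\infty\frac{\omega^2\,\d\omega}{(\omega^2+E^2)^2(k^2+\omega^2)} .
\]
Since $k^2=\lambda+E^2$, they give
\begin{equation}
\int\frac{\d\sigma}{R^2}=4J(0,0)-2J(0,-E^2)-\frac{4E}\pi\int_0^\infty\frac{\omega^2J(-E^2,-E^2-\omega^2)}{(\omega^2+E^2)^2}\,\d\omega .
\label{decomp}
\end{equation}
The same formula holds for each $\sigma_s$. Because $H=\hat H$ at $0$ and at $-E^2$, we have $J(0,-E^2)=\hat J(0,-E^2)$. For $z<-E^2$, (\ref{sign}) gives
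\[
J(-E^2,z)-\hat J(-E^2,z)=\frac{H(z)-\hat H(z)}{z+E^2}\ge0 .
\]
Together with (\ref{J00}), this shows that the right side of (\ref{decomp}) does not decrease when $J$ is replaced by $\hat J$. Hence
\[
\int R^{-2}\d\sigma\le\av{\int R^{-2}\d\sigma_{\hat g(t)}},
\]
and it remains to prove (\ref{target}) for a constant input $s$.

Write $s=4E\sinh^2p$ and $g^*=4E\sinh^2q$ with $p,q>0$. Then $x(s)=E^2\sinh^22p$ and $x(g^*)=E^2\sinh^22q$. Direct evaluation of $H_s$ gives $J_s(0,-E^2)=2\sinh^2(p-q)$. We also have $\sinh2p\sinh2q=\cosh^2(p+q)-\cosh^2(p-q)$. Using these and (\ref{Js}),
\begin{align*}
2\int\frac{\d\sigma_s}{\lambda^2}&=2J_s(0,0)=\frac{4\sinh^2(p-q)\cosh^2(p+q)}{\sinh2p\,\sinh2q},\\
2\int\frac{E^2\,\d\sigma_s}{k^2\lambda^2}&=2J_s(0,0)-2J_s(0,-E^2)=\frac{4\sinh^2(p-q)\cosh^2(p-q)}{\sinh2p\,\sinh2q}.
\end{align*}
Now $1/R=1/\lambda+E/(k\lambda)$, so Minkowski's inequality gives
\[
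2\int\frac{\d\sigma_s}{R^2}\le4\sinh^2(p-q)\coth p\,\coth q\le\sinh^2(p-q)\,(\coth p+\coth q)^2=\Phi(s/g^*).
\]
This proves (\ref{target}), and with it (\ref{gain}).

\paragraph{Sharpness.}
Choosing $g^*$ to minimise the right side of (\ref{gain}) gives $D[f]\le\Lambda^2D[g]$. Now let $g$ be a square wave that spends equal times at two values $s$ and $s'$. By Lemma~\ref{lem:bounds}, $D[f]\to D[F(g)]$ as the period tends to infinity. As $s'\to s$ we have $D[F(g)]/D[g]\to G(s)^2$. Hence $\Lambda^2$ is optimal, and the last statement of the theorem follows from Lemma~\ref{lem:static}. \qed

\section{Network dynamics: analysis}
\label{sec:network}

\subsection{Global convergence}

\begin{theorem}
\label{thm:conv}
Consider an inhibitory network (\ref{riccati}), (\ref{network}) in which every population has $\Delta>0$ and $\Delta\ge\Delta_c(\eta_0,\vs)$. Suppose that $h_a(t)\to h_a^*$ as $t\to\infty$ for each $a$. Then the equations
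\begin{equation}
g_a^*=h_a^*+\sum_b\kappa_{ab}f_b^*,\qquad f_a^*=F_a(g_a^*)
\label{steady}
\end{equation}
have exactly one non-negative solution. Every solution of the network with $w(0)\in\HSet^n$ exists for all $t\ge0$ and converges to the corresponding steady state.
\end{theorem}

We first remove the assumption of periodicity from Theorem~\ref{thm:gain}.

\begin{lemma}
\label{lem:window}
Fix a population with $\Lambda\le1$, a compact interval $I\subset(0,\infty)$ and $g^*\in I$. There are $c,C,T_0>0$ with the following property. Let $g:\RSet\to I$ be measurable, and let $w:\RSet\to\HSet$ and $\hat g:\RSet\to I$ solve (\ref{riccati}) and (\ref{ghat}). Then for $T\ge T_0$,
\[
\int_{-T}^T\Big[\Phi\Big(\frac f{F(g^*)}\Big)+c(g-\hat g)^2-\Phi\Big(\frac g{g^*}\Big)\Big]\d t
\le C\big(|w(T)-w(-T)|+|\hat g(T)-\hat g(-T)|\big).
\]
\end{lemma}

\begin{proof}
Extend the restriction of $g$ to $[-T,T)$ periodically, and let $w^p$ and $\hat g^p$ be the periodic solutions for this input. For them the integral is at most zero, by (\ref{gain}) and (\ref{deficit}), with $c$ depending only on $I$ and $g^*$.

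By Lemma~\ref{lem:bounds}, $w$ and $w^p$ lie in a fixed disc, and on $[-T,T]$
\[
|w-w^p|(t)\le C\e^{-\nu(t+T)}|w-w^p|(-T).
\]
Take $T_0$ so large that $C\e^{-2\nu T_0}\le1/2$. Since $w^p(T)=w^p(-T)$, the triangle inequality gives $|w-w^p|(-T)\le2|w(T)-w(-T)|$. Therefore $\int_{-T}^T|w-w^p|\,\d t$ is at most a constant times $|w(T)-w(-T)|$. The same argument applies to $\hat g-\hat g^p$, by the exponential contraction in the proof of Lemma~\ref{lem:filter}. The integrand is uniformly Lipschitz in $(w,\hat g)$ on the sets concerned, and the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
\textit{The steady state.} A solution of (\ref{steady}) exists by Brouwer's theorem, applied to $f^*$ in the box $\prod_a[0,F_a(0)]$. Call a population \textit{free} if $h_a^*=0$ and $\kappa_{ab}=0$ for all $b$. In any steady state, free populations have $g_a=0$ and all others have $g_a>0$.

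Suppose that two steady states have $d=\max_a|\log(f_a/f_a')|>0$. The maximum is attained at a population $a$ that is not free and has $g_a\ne g_a'$. By Lemma~\ref{lem:static} we have $G_a\le1$. Since $G_a$ is analytic and non-constant, equality holds at most at isolated points. Hence $d<|\log(g_a/g_a')|$. But (\ref{steady}) gives $|\log(g_a/g_a')|\le d$, a contradiction.

\textit{Reduction to solutions on the whole line.} Local existence and uniqueness follow from Picard iteration. Lemma~\ref{lem:bounds}(iii) bounds every $f_a$, and hence every $g_a$. By Lemma~\ref{lem:bounds}(i) the solution is global, and for $t\ge1$ each $w_a$ lies in a compact set $K\subset\HSet$ and is uniformly Lipschitz. Any sequence of translates $w(\cdot+t_j)$ with $t_j\to\infty$ thus has a locally uniformly convergent subsequence. The limit $w:\RSet\to K^n$ solves (\ref{riccati}) with
\begin{equation}
g_a(t)=h_a^*+\sum_b\kappa_{ab}\int_{[0,\infty)}f_b(t-s)\,\mu_{ab}(\d s).
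\label{limit}
\end{equation}
It suffices to show that every such solution on the whole line is the steady state.

For such a solution, Lemma~\ref{lem:bounds}(ii) shows that $w_a$ is at equilibrium if $g_a$ is constant. This deals with the free populations. For each other population $g_a$ is Lipschitz, with values in a compact interval $I\subset(0,\infty)$ that we may take to contain $g_a^*$. Let $\hat g_a:\RSet\to I$ solve (\ref{ghat}). Such a solution is obtained as a limit of solutions started in $I$ at times tending to $-\infty$.

\textit{One strongly connected component.} Order the strongly connected components of the connectivity graph so that each receives input only from itself and from earlier ones. We argue by induction. Let $\mathcal C$ be a component that is not a free population, and suppose that all earlier components are at their steady values for all time.

For $a,b\in\mathcal C$ put $P_{ab}=\kappa_{ab}f_b^*/g_a^*$ and $\phi_b=\Phi(f_b/f_b^*)$. The row sums of $P$ are at most one. By the Perron--Frobenius theorem there are $m_a>0$ with $\sum_am_aP_{ab}\le m_b$. We use these weights to add the inequalities for the individual populations, as in the theory of interconnected dissipative systems \cite{MH}.

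By (\ref{limit}), $g_a/g_a^*$ is a convex combination of the constant $1$ and of past values of $f_b/f_b^*$ with $b\in\mathcal C$. Since $\Phi(1)=0$, Jensen's inequality gives
\begin{equation}
\Phi\big(g_a(t)/g_a^*\big)\le\sum_{b\in\mathcal C}P_{ab}\int\phi_b(t-s)\,\mu_{ab}(\d s).
\label{jensen}
\end{equation}
For $s\ge0$ we also have
\[
\int_{-T}^T\phi_b(t-s)\,\d t\le\int_{-T}^T\phi_b\,\d t+s\sup_{t\le-T}\phi_b .
\]
Apply Lemma~\ref{lem:window} to population $a$, multiply by $m_a$, and sum over $\mathcal C$. The integrals of $\phi_b$ coming from (\ref{jensen}) are absorbed by the first terms in that lemma. As each $\mu_{ab}$ has finite mean, we are left with
\begin{equation}
\sum_{a\in\mathcal C}\int_{-T}^T(g_a-\hat g_a)^2\d t
\le C\sum_{a\in\mathcal C}\Big(|w_a(T)-w_a(-T)|+|\hat g_a(T)-\hat g_a(-T)|+\sup_{t\le-T}\phi_a\Big).
\label{dissipation}
\end{equation}

The right side is bounded in $T$. Hence the Lipschitz function $g_a-\hat g_a$ is square integrable, and so tends to zero as $t\to\pm\infty$. By (\ref{ghat}), so does the derivative of $\hat g_a$. In any limit of translates with $t_j\to\pm\infty$, the functions $g_a=\hat g_a$ are therefore constant for $a\in\mathcal C$, and so are the $w_a$. Such a limit is a steady state of $\mathcal C$, with the earlier components acting as a constant drive. The uniqueness already proved, applied to this smaller network, identifies it with the solution of (\ref{steady}).

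Consequently $w_a$ and $\hat g_a$ tend to their steady values in both directions of time. The right side of (\ref{dissipation}) then tends to zero as $T\to\infty$, so $g_a\equiv\hat g_a$. By (\ref{ghat}) this function is constant, and it equals $g_a^*$. Thus $\mathcal C$ is at its steady state for all time, which completes the induction.
\end{proof}

The same networks cannot amplify a rhythm that is imposed on them through inhibition.

\begin{corollary}
\label{cor:forced}
Suppose that every population has $\Delta>0$ and $\Delta\ge\Delta_c$, and that the drives $h_a$ have a common period and are bounded above and below by positive constants. Take the integral in (\ref{network}) over $[0,\infty)$. Then every periodic solution of the network whose period is a multiple of that of the drive satisfies
\[
\max_aD[f_a]\le\max_aD[h_a].
\]
\end{corollary}

\begin{proof}
Let $h_a^*$ attain the minimum in (\ref{depth}) for $h_a$, and let $f^*,g^*$ solve (\ref{steady}). Put $X_a=\av{\Phi(f_a/f_a^*)}$. Theorem~\ref{thm:gain} and Jensen's inequality give
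\[
g_a^*X_a\le2h_a^*D[h_a]+\sum_b\kappa_{ab}f_b^*X_b .
\]
At an index where $X_a$ is largest, (\ref{steady}) turns this into $X_a\le2D[h_a]$. Finally, $2D[f_b]\le X_b\le X_a$ for every $b$.
\end{proof}

\subsection{Oscillations, multistability and chaos}

We now show that the threshold cannot be improved. Part (a) below concerns a single population. Part (b) uses only the undelayed $\alpha$-function synapses of \cite{CB}, so that the network is the system of ordinary differential equations formed by (\ref{riccati}) and
\begin{equation}
\Big(1+\frac1{\alpha_a}\FD{}{t}\Big)^2g_a=h_a+\sum_b\kappa_{ab}f_b,\qquad h_a\ge0\ \text{constant},\quad\kappa_{ab}\ge0 .
\label{alphanet}
\end{equation}
Realising a prescribed flow through universal approximation and a separation of time-scales is a known strategy for rate networks, see for example \cite{FN}. Here it must be carried out with inhibition alone, and with a gain that may exceed one by an arbitrarily small amount.

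\begin{theorem}
\label{thm:rich}
Fix a type with $0<\Delta<\Delta_c(\eta_0,\vs)$.
\begin{enumerate}
\item[(a)] Consider one population of this type, with no external drive, that inhibits itself through an $\alpha$-function synapse with delay $\tau$. There is a coupling strength such that, for each $\alpha>0$ and all sufficiently large $\tau$, the unique steady state has a pair of non-real characteristic roots with positive real part.
\item[(b)] Let $X$ be a smooth vector field on $\RSet^d$, let $\mathcal B$ be a closed ball, and let $\delta>0$. There is a finite network (\ref{riccati}), (\ref{alphanet}) of populations of this type with a normally attracting, locally invariant manifold parametrised by $\xi\in\mathcal B$. After a constant rescaling of time, the dynamics on this manifold is $\dot\xi=\tilde X(\xi)$, where $\|\tilde X-X\|_{C^1(\mathcal B)}<\delta$.
\end{enumerate}
\end{theorem}

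Hyperbolic attractors persist under $C^1$ perturbation. Part (b) therefore gives networks with stable periodic orbits, with any finite number of coexisting attractors, and with uniformly hyperbolic chaotic attractors.

\begin{proof}
By Lemma~\ref{lem:static} there is $g^*>0$ with $\ell=G(g^*)>1$. Put $f^*=F(g^*)$.

(a) Take $\kappa=g^*/f^*$. Then $g^*$ is the steady input, and it is unique because $F$ is decreasing. The characteristic equation has the form
\[
\mathcal T(\lambda)(1+\lambda/\alpha)^{-2}\e^{-\lambda\tau}=1,
\]
where $\mathcal T$ is rational, regular at the origin, and $\mathcal T(0)=\kappa F'(g^*)=-\ell$. Put $\lambda=\zeta/\tau$. As $\tau\to\infty$ the left side converges locally uniformly to $-\ell\e^{-\zeta}$. By Hurwitz's theorem there are roots $\lambda=(\log\ell\pm i\pi+o(1))/\tau$.

(b) Write $g_a=g^*(1+u_a)$ and $S(u)=F(g^*(1+u))/f^*-1$. On $(-1,\infty)$ the function $S$ is analytic, bounded and greater than $-1$, with $S(0)=0$ and $S'(0)=-\ell$. Call weights $P_{ab}\ge0$ and biases $\beta_a$ \textit{admissible} if $\sum_bP_{ab}<1+\beta_a$. They are realised by
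\[
\kappa_{ab}=g^*P_{ab}/f^*,\qquad h_a=g^*\Big(1+\beta_a-\sum_bP_{ab}\Big)>0 .
\]
When all rates have their steady values $F(g_b)$, the right side of (\ref{alphanet}), in the variable $u_a$, is $\beta_a+\sum_bP_{ab}S(u_b)$.

\textit{Step 1: an amplifier.} Choose $\theta\in(1/\ell,1)$, and put $\varphi=\theta S$ and $\nu=\theta\ell>1$. The map $\varphi$ sends $(-1,\infty)$ into a compact subset of itself, and has a repelling fixed point at $0$ with multiplier $-\nu$. By Koenigs' linearisation theorem \cite{Milnor}, the functions
\[
\Sigma_L(s)=\varphi^{\circ L}\big((-\nu)^{-L}s\big)
\]
converge uniformly on a complex neighbourhood of $0$ to a function $\Sigma$ with $\Sigma'(0)=1$. The relation $\Sigma_{L+m}(s)=\varphi^{\circ m}(\Sigma_L((-\nu)^{-m}s))$ extends this to convergence in $C^1$ on every compact real interval. The limit $\Sigma$ is smooth, bounded and non-constant on $\RSet$, so it is not a polynomial. Linear combinations of the functions $\Sigma(A\cdot\xi+b)$ are therefore dense in $C^1$ on compact subsets of $\RSet^d$ \cite[Theorem 4.1]{Pinkus}.

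\textit{Step 2: a feedforward circuit.} Let $N:\RSet^d\to\RSet^d$ be smooth, and fix a closed ball $\mathcal B'$ with $\mathcal B$ in its interior. Approximate each $N_i$ in $C^1(\mathcal B')$ by a finite sum $\sum_jc_{ij}\Sigma(A_j\cdot\xi+b_j)$. Introduce $d$ \textit{state} populations, with $u_i=\rho\xi_i$ for a small $\rho>0$. Take $L$ even, and write $y^\pm=\max(\pm y,0)$. We add auxiliary populations whose steady values are given by
\begin{align*}
u_{i'}&=S(u_i)/\ell,\\
u_{j,0}&=\nu^{-L}\Big[b_j+\frac1{\ell\rho}\sum_i\big(A_{ji}^+S(u_{i'})+A_{ji}^-S(u_i)\big)\Big],\\
u_{j,l}&=\theta S(u_{j,l-1}),\qquad 1\le l\le L-1,\\
u_{i''}&=\rho\sum_jc_{ij}^-\,y_j,\qquad\text{where } y_j=\theta S(u_{j,L-1}).
\end{align*}
State population $i$ receives the input
\[
\rho\tilde N_i(\xi):=\rho\sum_jc_{ij}^+\,y_j+S(u_{i''})/\ell .
\]
All weights are non-negative. They are admissible once $\rho$ is small and then $L$ is large. In $C^1(\mathcal B')$ we have $S(u_i)=-\ell\rho\xi_i+O(\rho^2)$ and $S(u_{i'})=\ell\rho\xi_i+O(\rho^2)$. It follows that
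\[
y_j=\Sigma_L\big(A_j\cdot\xi+b_j+O(\rho)\big),\qquad \tilde N_i=\sum_jc_{ij}y_j+O(\rho).
\]
Thus $\tilde N$ can be made as close to $N$ in $C^1(\mathcal B')$ as we wish.

\textit{Step 3: time-scales.} Take $N(\xi)=\xi+2rX(\xi)$ with $r>0$. The equation $\xi''+2\xi'+\xi=N(\xi)$ is equivalent to
\[
\xi'=rq,\qquad q'=2\big(X(\xi)-q\big).
\]
For small $r$, Fenichel's theorem \cite{Fenichel} gives a normally attracting, locally invariant graph over a neighbourhood of $\mathcal B$, on which $\xi'/r$ is within $\delta/2$ of $X$ in $C^1$. Fix such an $r$. The graph persists, and varies continuously in $C^1$, under $C^1$-small perturbations of the equation. We may therefore fix a circuit from Step 2 for which the equation
\begin{equation}
\xi''+2\xi'+\xi=\tilde N(\xi)
\label{slow}
\end{equation}
has such a graph, with error less than $3\delta/4$.

Finally, set $\alpha_a=\alpha$ for the state populations and $\alpha_a=1$ for the others, and let primes denote derivatives with respect to $\alpha t$. For small $\alpha$ the variables $(\xi,\xi')$ are slow, while all the $w_a$ and the auxiliary synaptic variables are fast. With the slow variables frozen the fast system is feedforward, so its Jacobian at equilibrium is block triangular. The diagonal blocks have the eigenvalue $-1$, or the eigenvalues $-2\gamma_z(g_a)$ and their conjugates, and all of these have negative real part. A second application of Fenichel's theorem gives a normally attracting slow manifold, on which the vector field converges in $C^1$ to that of (\ref{slow}) as $\alpha\to0$. For small $\alpha$ it contains the required graph.
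\end{proof}

\section{Discussion}
\label{sec:discussion}

Whether a particular inhibitory circuit oscillates depends on its wiring, its synapses and the synchrony within its populations. Whether \textit{any} such circuit built from a given type of population can oscillate depends only on the steady response, through (\ref{Dc}). Spike synchrony lets a next generation mass oscillate in circuits where a classical mass cannot. By Theorem~\ref{thm:gain}, however, it never raises the largest gain available to inhibition.

The fraction of neurons that fire when uncoupled is $\frac12+\frac1\pi\arctan(\eta_0/\Delta)$. With current based synapses, some inhibitory network of a given type sustains a rhythm precisely when this fraction exceeds $5/6$. This corresponds to $\Delta/\eta_0<1/\sqrt3\approx0.577$, about four times the limit for a Hopf bifurcation in one population with an exponential synapse \cite{DRM}. For $\eta_0>0$ the tolerated heterogeneity increases strictly as the reversal potential rises towards zero, and for a pure shunt the required fraction falls to $1/2$. This is an exact counterpart, within the present model, of the robustness that Vida \textit{et al}.\ \cite{Vida} attributed to shunting inhibition. The case $\eta_0\le0$ of Theorem~\ref{thm:conv} proves the remark of Coombes and Byrne recalled in \S\ref{sec:intro}, and extends it to networks with delays.

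The results concern the mean field equations, and we make no claim about finite numbers of neurons. The Lorentzian distribution is used in an essential way, and other distributions of drive need not share the threshold. The constructions in Theorem~\ref{thm:rich} use long delays or many populations, so they do not show that fast rhythms survive up to $\Delta_c$. Theorem~\ref{thm:conv} also does not cover excitatory connections, or synapses with different reversal potentials onto the same population. A version of Theorem~\ref{thm:gain} with several independent conductances would be a first step towards a global theory of those networks.

\begin{thebibliography}{99}

\bibitem{WC}
H~R Wilson and J~D Cowan.
Excitatory and inhibitory interactions in localized populations of model neurons.
{\em Biophysical Journal}, 12:1--24, 1972.

\bibitem{JR}
B~H Jansen and V~G Rit.
Electroencephalogram and visual evoked potential generation in a mathematical model of coupled cortical columns.
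{\em Biological Cybernetics}, 73:357--366, 1995.

\bibitem{LBS}
T~B Luke, E~Barreto, and P~So.
Complete classification of the macroscopic behavior of a heterogeneous network of theta neurons.
{\em Neural Computation}, 25:3207--3234, 2013.

\bibitem{OA}
E~Ott and T~M Antonsen.
Low dimensional behavior of large systems of globally coupled oscillators.
{\em Chaos}, 18:037113, 2008.

\bibitem{MPR}
E~Montbri\'o, D~Paz\'o, and A~Roxin.
Macroscopic description for networks of spiking neurons.
{\em Physical Review X}, 5:021028, 2015.

\bibitem{CB}
S~Coombes and \'A~Byrne.
Next generation neural mass models.
arXiv:1607.06251, 2016.

\bibitem{WB}
X-J Wang and G~Buzs\'aki.
Gamma oscillation by synaptic inhibition in a hippocampal interneuronal network model.
{\em Journal of Neuroscience}, 16:6402--6413, 1996.

\bibitem{White}
J~A White, C~C Chow, J~Ritt, C~Soto-Trevi\~no, and N~Kopell.
Synchronization and oscillatory dynamics in heterogeneous, mutually inhibited neurons.
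{\em Journal of Computational Neuroscience}, 5:5--16, 1998.

\bibitem{Vida}
I~Vida, M~Bartos, and P~Jonas.
Shunting inhibition improves robustness of gamma oscillations in hippocampal interneuron networks by homogenizing firing rates.
{\em Neuron}, 49:107--117, 2006.

\bibitem{DRM}
F~Devalle, A~Roxin, and E~Montbri\'o.
Firing rate equations require a spike synchrony mechanism to correctly describe fast oscillations in inhibitory networks.
{\em PLoS Computational Biology}, 13:e1005881, 2017. arXiv:1705.09205.

\bibitem{PM}
D~Paz\'o and E~Montbri\'o.
From quasiperiodic partial synchronization to collective chaos in populations of inhibitory neurons with delay.
{\em Physical Review Letters}, 116:238101, 2016. arXiv:1605.05644.

\bibitem{DMP}
F~Devalle, E~Montbri\'o, and D~Paz\'o.
Dynamics of a large system of spiking neurons with synaptic delay.
{\em Physical Review E}, 98:042214, 2018. arXiv:1809.00607.

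\bibitem{RP}
I~Ratas and K~Pyragas.
Macroscopic oscillations of a quadratic integrate-and-fire neuron network with global distributed-delay coupling.
{\em Physical Review E}, 98:052224, 2018.

\bibitem{Luccioli}
S~Luccioli, D~Angulo-Garcia, and A~Torcini.
Neural activity of heterogeneous inhibitory spiking networks with delay.
{\em Physical Review E}, 99:052412, 2019. arXiv:1902.03801.

\bibitem{JM}
R~Johnson and J~Moser.
The rotation number for almost periodic potentials.
{\em Communications in Mathematical Physics}, 84:403--438, 1982.

\bibitem{Kotani}
S~Kotani.
Ljapunov indices determine absolutely continuous spectra of stationary random one-dimensional Schr\"odinger operators.
In {\em Stochastic Analysis (Katata/Kyoto, 1982)}, pages 225--247. North-Holland, 1984.

\bibitem{DK}
P~Deift and R~Killip.
On the absolutely continuous spectrum of one-dimensional Schr\"odinger operators with square summable potentials.
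{\em Communications in Mathematical Physics}, 203:341--347, 1999.

\bibitem{MH}
P~J Moylan and D~J Hill.
Stability criteria for large-scale systems.
{\em IEEE Transactions on Automatic Control}, 23:143--149, 1978.

\bibitem{FN}
K~Funahashi and Y~Nakamura.
Approximation of dynamical systems by continuous time recurrent neural networks.
{\em Neural Networks}, 6:801--806, 1993.

\bibitem{Milnor}
J~Milnor.
{\em Dynamics in One Complex Variable}.
Princeton University Press, third edition, 2006.

\bibitem{Pinkus}
A~Pinkus.
Approximation theory of the MLP model in neural networks.
{\em Acta Numerica}, 8:143--195, 1999.

\bibitem{Fenichel}
N~Fenichel.
Geometric singular perturbation theory for ordinary differential equations.
{\em Journal of Differential Equations}, 31:53--98, 1979.

\end{thebibliography}

\end{document}
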